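# Optimal approximation ratios for structured matrix factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of writing a matrix as a sum of rank-one terms $uv^\top$ of least total cost, where a term costs the product of two given norms of $u$ and $v$. We determine how well this can be done in polynomial time. When one norm is Euclidean, a non-convex algorithm that only evaluates the other norm reaches a ratio arbitrarily close to the Gaussian cotype 2 constant of its dual. This is optimal for norms given by oracles. Unless $\mathrm{NP}\subset\mathrm{BPP}$, it is also optimal for every class of explicit unit balls closed under Cartesian powers, and the threshold for binary factors is $\sqrt{\pi/2}$. For two general norms given by oracles, the optimal ratio is of order $K\log K$, where $K$ is the product of the two cotype constants. Convex relaxations cannot give these guarantees: on a class where our ratio tends to $\sqrt2$, every tractable convex relaxation loses a factor of order $\sqrt{n/\log n}$.

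## 1 Introduction

Many models in signal processing and machine learning ask for a factorization of $X\in\mathbb R^{n\times d}$ with structured factors. A standard formulation [2, 3, 13] encodes the structure in two sets $\mathcal U\subset\mathbb R^n$ and $\mathcal V\subset\mathbb R^d$, with gauge functions $\gamma_{\mathcal U}$ and $\gamma_{\mathcal V}$, and looks for the cheapest decomposition:

$$\Theta(X)=\min\Big\{\sum_i\gamma_{\mathcal U}(u_i)\gamma_{\mathcal V}(v_i)\ :\ X=\sum_iu_iv_i^\top\Big\}.\tag{1}$$

Bach [2] studied how well (1) can be solved in polynomial time. His method relaxes the polar problem $\Theta^\circ(Y)=\max_{u\in\mathcal U,v\in\mathcal V}u^\top Yv$ to a semidefinite program, and calls it inside a conditional gradient algorithm. Following Nesterov [24], this gives constant ratios for diagonal quadratic constraints, such as $\sqrt{\pi/2}$ for binary $u$ and Euclidean $v$. For other sets with a suitable semidefinite description, the ratio is $\sqrt{\min\{n,d\}}$ or $\min\{n,d\}$.

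Later work has enlarged the family of tractable polar problems [6, 23]. The most general framework is that of Bhattiprolu, Lee and Naor [7]. It requires bounded type or cotype constants and an additional oracle for a set of matrices, and they show that a membership oracle alone is not enough.

As for lower bounds, computing a norm and computing its polar are equivalent at high accuracy [16, 17]. Tight inapproximability results are known for several polar problems [6, 11, 19]. They limit algorithms that produce dual certificates, as in [2, 5], but they do not apply to algorithms that only output a decomposition.

In this paper, we show that the decomposition problem can be much easier than its polar, and we find its optimal approximation ratios. They are governed by the Gaussian cotype 2 constant $c(\mathcal U)$ of the dual norm of $\gamma_{\mathcal U}$, which we review in Section 2.

- **Algorithms (Sections 3 and 4).** We replace $\Theta$ by a non-convex surrogate that can be minimized globally, using only oracles for the two norms. This gives exact decompositions with ratio $(1+\varepsilon)c(\mathcal U)$ when $\mathcal V$ is the Euclidean ball. In general the ratio is $O(K\log 2K)$, with $K=c(\mathcal U)c(\mathcal V)$.
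- **Optimality with oracles (Section 5).** The first ratio is optimal up to $\varepsilon$. The second is optimal up to a universal constant, so the logarithm is necessary. No tractable convex relaxation has a comparable guarantee.
- **Optimality for explicit sets (Section 6).** Assume $\mathrm{NP}\not\subset\mathrm{BPP}$ and let $\mathcal V$ be Euclidean. For every class of tractable sets $\mathcal U$ closed under Cartesian powers, the approximation threshold is exactly $\sup c(\mathcal U)$. The ratio $\sqrt{\pi/2}$ of [2] for binary factors cannot be improved. The proof relies on zero-knowledge probabilistically checkable proofs.

**Notation.** We write $\langle A,Z\rangle=\operatorname{tr}A^\top Z$. The Frobenius, nuclear, operator and entrywise $\ell_1$-norms are $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. A *body* is a compact, convex, centrally symmetric set with non-empty interior. For a matrix $U$ with columns $u_i$, we set $|U|_{\mathcal U}=(\sum_i\gamma_{\mathcal U}(u_i)^2)^{1/2}$.

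## 2 Review of decomposition norms and cotype

**Bodies and oracles.** Throughout, $\mathcal U$ and $\mathcal V$ are bodies. Thus $\gamma_{\mathcal U}$ is a norm, with dual norm $\gamma_{\mathcal U}^\circ(y)=\max_{u\in\mathcal U}u^\top y$. Since $\mathcal V$ is symmetric, replacing a compact set $\mathcal U$ by ${\rm hull}(\mathcal U\cup-\mathcal U)$ does not change $\Theta$. Sets such as $\{0,1\}^n$ are therefore covered.

We are given $R\geq1$ such that both gauges lie between $R^{-1}\|\cdot\|_2$ and $R\|\cdot\|_2$. A *query* returns the value and a subgradient, at a chosen point, of one of the gauges or of its dual. Up to arbitrarily small errors, queries can be simulated in polynomial time from a membership oracle [17].

An algorithm has *ratio* $\kappa$ if, with probability at least $2/3$, it outputs a number in $[\Theta(X),\kappa\Theta(X)]$. Our algorithms also output a decomposition with that cost, whereas our lower bounds apply to the number alone. We count arithmetic operations and queries, and discuss finite precision in Section 4.1.

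**A convex lower bound.** The relaxation studied in [2, Section 4.4] can be written

$$\widetilde\Theta(X)=\inf\big\{|U|_{\mathcal U}|V|_{\mathcal V}\ :\ X=USV^\top,\ \|S\|_{\rm op}\leq1\big\}.$$

It is a norm: the triangle inequality follows by concatenating balanced factorizations, and $\widetilde\Theta\geq R^{-2}\|\cdot\|_*$. Taking $S=I$ and balancing each term gives $\widetilde\Theta\leq\Theta$. We use $\widetilde\Theta$ only in proofs.

**Cotype.** For $q\in[1,2]$, let $c_q(\mathcal U)$ be the smallest constant such that every matrix $Y$, with any number of columns $y_i$, satisfies

$$\Big(\sum_i\gamma_{\mathcal U}^\circ(y_i)^2\Big)^{1/2}\leq c_q(\mathcal U)\,\big(\mathbb E\,\gamma_{\mathcal U}^\circ(Yg)^q\big)^{1/q}.\tag{2}$$

We write $c=c_2$, so that $1\leq c\leq c_q$. If $\mathcal E\subset\mathcal U\subset t\mathcal E$ for an ellipsoid $\mathcal E$, then $c(\mathcal U)\leq t$. By John's theorem, $c(\mathcal U)\leq\sqrt n$.

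**Block structures.** Let $\mathcal B$ be a body, $p\in(2,\infty]$ and $1/p+1/q=1$. We denote by $\mathcal B_p^N$ the set of $(u_1,\dots,u_N)$ such that $\|(\gamma_{\mathcal B}(u_j))_j\|_p\leq1$. For $p=\infty$ this is the Cartesian power. We have

$$c(\mathcal B_p^N)\leq c_q(\mathcal B).\tag{3}$$

Indeed, let $y_{ij}$ be the $j$-th block of $y_i$. The triangle inequality in $\ell_{2/q}$, followed by (2) in each block, gives

$$\Big(\sum_i\Big(\sum_j\gamma^\circ_{\mathcal B}(y_{ij})^q\Big)^{2/q}\Big)^{q/2}\leq\sum_j\Big(\sum_i\gamma^\circ_{\mathcal B}(y_{ij})^2\Big)^{q/2}\leq c_q(\mathcal B)^q\,\mathbb E\,\gamma^\circ_{\mathcal B_p^N}(Yg)^q.$$

**Examples.** The following bounds are classical (see [25, 27]).

- Linear images do not increase $c$. By (3), all zonotopes have $c\leq c_1([-1,1])=\sqrt{\pi/2}$. This includes the hull of $\pm\{0,1\}^n$, whose dual norm is $\frac12(\|y\|_1+|\sum_iy_i|)$.
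- Absolute norms such that $\gamma_{\mathcal U}(u)^2$ is convex in $(u_1^2,\dots,u_n^2)$ have $c\leq\sqrt{\pi/2}$. These are the diagonal representations of [2].
- If $\frac12\gamma_{\mathcal U}^2$ is $L$-smooth with respect to $\gamma_{\mathcal U}$, then $c(\mathcal U)\leq\sqrt L$.
- Operator-norm balls have $c$ bounded by a universal constant.

## 3 A non-convex surrogate

### 3.1 Definitions

For matrices with $n$ rows, we define a pair of dual norms:

$$\Lambda_{\mathcal U}(Z)=\big(\mathbb E\,\gamma_{\mathcal U}^\circ(Zg)^2\big)^{1/2},\qquad\Omega_{\mathcal U}(A)=\max_{\Lambda_{\mathcal U}(Z)\leq1}\langle A,Z\rangle.$$

The first is the $\ell$-norm of Banach space theory [15, 27]. On a single column they reduce to $\gamma^\circ_{\mathcal U}$ and $\gamma_{\mathcal U}$. For the Euclidean ball, both are the Frobenius norm. Our surrogate is

$$\Gamma(X)=\inf_{X=AB^\top}\Omega_{\mathcal U}(A)\,\Omega_{\mathcal V}(B).$$

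**Lemma 1.**

*(a) For every matrix $S$, $\Lambda_{\mathcal U}(ZS)\leq\|S\|_{\rm op}\Lambda_{\mathcal U}(Z)$ and $\Omega_{\mathcal U}(AS)\leq\|S\|_{\rm op}\Omega_{\mathcal U}(A)$. In particular, $\Omega_{\mathcal U}(A)$ depends only on $AA^\top$.*

*(b) We have $R^{-2}\|X\|_*\leq\Gamma(X)\leq c(\mathcal U)c(\mathcal V)\widetilde\Theta(X)$.*

*(c) For $X\neq0$, the infimum is attained by matrices with ${\rm rank}(X)$ columns.*

**Proof.** (a) If $\|S\|_{\rm op}\leq1$, then $Sg+(I-SS^\top)^{1/2}g'$ is standard Gaussian for an independent standard $g'$. Jensen's inequality gives the first bound, and duality gives the second.

(b) The lower bound holds because $\Omega_{\mathcal U}$ and $\Omega_{\mathcal V}$ are within a factor $R$ of $\|\cdot\|_F$. Cauchy–Schwarz and (2) give $\Omega_{\mathcal U}(U)\leq c(\mathcal U)|U|_{\mathcal U}$, and likewise for $\mathcal V$. If $X=USV^\top$, take $A=US$ and $B=V$.

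(c) If one factor does not have full column rank, multiply both on the right by an orthonormal basis of its row space. This preserves $X$, reduces the number of columns, and does not increase the norms. The process stops at ${\rm rank}(X)$ columns. Attainment follows by compactness, after rescaling so that the two norms are equal. ∎

From now on, $X\neq0$ and $k={\rm rank}(X)$.

### 3.2 Random sampling

Draw independent standard Gaussian vectors $g_1,\dots,g_r\in\mathbb R^k$, and let $\widehat\Lambda_{\mathcal U}(Z)^2=\frac1r\sum_i\gamma_{\mathcal U}^\circ(Zg_i)^2$. Its dual is the value of a convex program:

$$\widehat\Omega_{\mathcal U}(A)=\min\Big\{\Big(\frac1r\sum_i\gamma_{\mathcal U}(u_i)^2\Big)^{1/2}\ :\ \frac1r\sum_iu_ig_i^\top=A\Big\}.\tag{4}$$

For the cube, this is close to computing Kashin representations [22] of the rows of $A$.

**Lemma 2.** *There is a universal constant $C$ with the following property. Let $\delta,\beta\in(0,1/2]$ and $r\geq C\delta^{-2}\big((n+d)k\log\frac1\delta+\log\frac1\beta\big)$. With probability at least $1-\beta$, we have $e^{-\delta}\Lambda\leq\widehat\Lambda\leq e^\delta\Lambda$ and $e^{-\delta}\Omega\leq\widehat\Omega\leq e^\delta\Omega$, for both bodies and all matrices with $k$ columns.*

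**Proof.** Fix $Z$ with $\Lambda_{\mathcal U}(Z)=1$. By Lemma 1(a), $g\mapsto\gamma^\circ_{\mathcal U}(Zg)$ is $1$-Lipschitz. Its square therefore has mean one and a universally bounded sub-exponential norm. By Bernstein's inequality, $|\widehat\Lambda_{\mathcal U}(Z)-1|\leq\delta/8$ except with probability $2e^{-r\delta^2/C'}$, for a universal $C'$.

Take a union bound over a $\delta/8$-net of the unit sphere of $\Lambda_{\mathcal U}$, of size at most $(1+16/\delta)^{nk}$. The maximum $s$ of $\widehat\Lambda_{\mathcal U}$ on this sphere satisfies $s\leq1+\delta/8+s\delta/8$, so $s\leq e^\delta\leq2$. The minimum is at least $1-3\delta/8\geq e^{-\delta}$. The same holds for $\mathcal V$, and the bounds on $\widehat\Omega$ follow by duality. ∎

### 3.3 Global minimization

The problem defining $\Gamma$ is not convex. It is a problem over changes of basis, like the search for the $\ell$-position [15] or operator scaling [1]. The next lemma shows that a bounded linearized step always recovers a fixed part of the optimality gap.

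**Lemma 3.** *Let $X=AB^\top$ with $k$ columns. Set $a=\Omega_{\mathcal U}(A)$, $b=\Omega_{\mathcal V}(B)$, $\theta=(\Gamma(X)/ab)^{1/2}$ and*

$$\Psi(H)=\max\big\{\Omega_{\mathcal U}(A+AH)/a,\ \Omega_{\mathcal V}(B-BH)/b\big\}.$$

*There is a symmetric $H_*$ with $\|H_*\|_{\rm op}\leq1$ and $\Psi(H_*)\leq(1+\theta)/2$.*

**Proof.** By Lemma 1(c), some optimal factorization has the form $(AS,BS^{-\top})$. By polar decomposition and Lemma 1(a), we may take $S$ symmetric positive definite. After rescaling $S$, we have $\Omega_{\mathcal U}(AS)=\theta a$ and $\Omega_{\mathcal V}(BS^{-1})=\theta b$.

Let $H_*=(S-I)(S+I)^{-1}$ and $Q=4S(I+S)^{-2}$. Both have operator norm at most one, and

$$I+H_*=\frac{I+S}2\,Q,\qquad I-H_*=\frac{I+S^{-1}}2\,Q.$$

Lemma 1(a) and the triangle inequality give the result. ∎

Fix $\eta\in(0,1/4]$ and $\delta=\eta^2/28$, and draw one sample as in Lemma 2. Start from the balanced singular value decomposition $X=AB^\top$, and iterate:

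(a) Compute $\hat a$ and $\hat b$ within a factor $e^\delta$ of $\widehat\Omega_{\mathcal U}(A)$ and $\widehat\Omega_{\mathcal V}(B)$.

(b) Minimize $\max\{\widehat\Omega_{\mathcal U}(A+AH)/\hat a,\ \widehat\Omega_{\mathcal V}(B-BH)/\hat b\}$ within a factor $e^\delta$, over symmetric $H$ with $\|H\|_{\rm op}\leq\eta$.

(c) Replace $A$ by $A(I+H)$ and $B$ by $B(I+H)^{-1}$.

By (4), steps (a) and (b) are convex programs, which the ellipsoid method solves in polynomial time. Step (c) preserves $X=AB^\top$.

**Proposition 1.** *On the event of Lemma 2, after $t\geq\frac4\eta\log\frac{R^2}\eta$ iterations,*

$$\Omega_{\mathcal U}(A)\,\Omega_{\mathcal V}(B)\leq(1+5\eta)^2\,\Gamma(X).$$

**Proof.** Let $x=1/\theta\geq1$. Initially $ab\leq R^2\|X\|_*$, so $x\leq R^2$ by Lemma 1(b).

The objective in step (b) is within a factor $e^{3\delta}$ of $\Psi$. Since $\Psi$ is convex and $\Psi(0)=1$, the computed matrix satisfies

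$$\Psi(H)\leq e^{7\delta}\Psi(\eta H_*)\leq e^{\eta^2/4}\big(1-\eta(1-\theta)/2\big).$$

We have $(I+H)^{-1}=(I-H)(I-H^2)^{-1}$. By Lemma 1(a), the new product of norms is at most $ab\,\Psi(H)^2/(1-\eta^2)$. For $\eta\leq1/4$ we have $e^{\eta^2/4}(1-\eta^2)^{-1/2}\leq1+\eta^2$, so the new value $x'$ satisfies

$$x'\leq(1+\eta^2)\big(x-\eta(x-1)/2\big)\leq1+\eta^2+(1-\eta/4)(x-1).$$

After $t$ iterations, $x-1\leq4\eta+R^2e^{-\eta t/4}\leq5\eta$. ∎

## 4 Obtaining decompositions

### 4.1 Special case: $\gamma_{\mathcal V}=\|\cdot\|_2$

**Proposition 2.** *Let $\mathcal V$ be the Euclidean ball and $\varepsilon\in(0,1]$. There is a randomized algorithm, polynomial in $n$, $d$, $\log R$ and $1/\varepsilon$, that with probability at least $0.9$ outputs a decomposition $X=\sum_iu_iv_i^\top$ with $O(n/\varepsilon^2)$ terms and*

$$\sum_i\gamma_{\mathcal U}(u_i)\|v_i\|_2\leq(1+\varepsilon)\,c(\mathcal U)\,\Theta(X).$$

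**Proof.** Apply Proposition 1 with $\eta=\varepsilon/30$, and solve (4) within a factor $e^\delta$ for the final $A$. Let $U$ and $V$ have columns $u_i/\sqrt r$ and $Bg_i/\sqrt r$. Then $UV^\top=AB^\top=X$ and $\|V\|_F=\widehat\Lambda_{\mathcal V}(B)$. Since $\Lambda_{\mathcal V}=\Omega_{\mathcal V}=\|\cdot\|_F$,

$$|U|_{\mathcal U}\|V\|_F\leq e^{3\delta}(1+5\eta)^2\,\Gamma(X).$$

It remains to reduce the number of terms. Given vectors $z_i\in\mathbb R^{n+1}$, the algorithm of [4] finds weights $w_i\geq0$, of which $O(n/\eta^2)$ are non-zero, such that

$$\textstyle\sum_iz_iz_i^\top\preccurlyeq\sum_iw_iz_iz_i^\top\preccurlyeq(1+\eta)\sum_iz_iz_i^\top.$$

Apply it to $z_i=(u_i,\gamma_{\mathcal U}(u_i))$, and let $U'$ have columns $\sqrt{w_i/r}\,u_i$ for $w_i>0$. Then $|U'|_{\mathcal U}^2\leq(1+\eta)|U|_{\mathcal U}^2$ and $UU^\top\preccurlyeq U'U'^\top$. The latter gives $U=U'S$ with $\|S\|_{\rm op}\leq1$.

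The decomposition $X=U'(VS^\top)^\top$ costs at most $|U'|_{\mathcal U}\|V\|_F\leq(1+\varepsilon)\Gamma(X)$. We conclude with Lemma 1(b). ∎

The algorithm does not need to know $c(\mathcal U)$. For binary factors, splitting the positive and negative parts of each $u_i$ along their level sets gives vectors in $\{0,1\}^n$ at the same cost.

**Finite precision.** For rational $X$, Propositions 1 and 2 also hold on a Turing machine, after decreasing $\delta$ by a constant factor. Moving each $g_i$ by at most $\delta$ changes $\widehat\Lambda$ by at most $\delta\Lambda$. The function $\Psi$ is $1$-Lipschitz for the operator norm, so $H$ needs $O(\log(k/\eta))$ bits per entry. Any rational rank factorization may serve as a starting point, because only the logarithm of the initial gap matters. The linear constraints then have rational data and can be met exactly.

### 4.2 General case

When neither norm is Euclidean, both factors must be non-linear functions of $g$, and their non-linear parts interact. We nearly cancel this interaction by a signed combination of correlations. The device comes from the proofs of Pisier's inequality and factorization theorem [9, 25] (see [20] for an explicit kernel). The inequality between $\Theta$ and $\widetilde\Theta$ that results is a dual form of Pisier's theorem. The new point is that the decomposition can be found from queries alone.

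**Lemma 4.** *Let $m\geq1$ be an integer and $\beta\in(0,1/2]$. In time polynomial in $n$, $d$, $\log R$, $2^m$ and $1/\beta$, one can compute a decomposition of a matrix $D$ such that, with probability at least $1-\beta$, its cost is at most $128m\,\Gamma(X)$ and*

$$\widetilde\Theta(X-D)\leq96m2^{-m}\,\Gamma(X).$$

**Proof.** Except with probability $\beta/2$, Proposition 1 gives $X=AB^\top$ with norms $a,b$ satisfying $ab\leq2\Gamma(X)$, together with estimates $\hat a\in[a,2a]$ and $\hat b\in[b,2b]$. We condition on this.

*Random factors.* Define a randomized map $f$ as follows. Given $g$, insert it at a uniformly random position $i$ in a list of $r$ vectors, the others being fresh Gaussian samples. Solve (4) for this list within a factor $e^{1/4}$, with a solver that does not see $i$. Return $u_i$ if the value found is at most $2\hat a$, and $0$ otherwise.

For Gaussian $g$, let $p_1$ be the probability of the first case. By Lemma 2 with $\delta=1/4$, a polynomial $r$ gives $p_1\geq1-2^{-m-2}$. The position is independent of the list, so

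$$\mathbb E f(g)g^\top=p_1A,\qquad\mathbb E\,\gamma_{\mathcal U}(f(g))^2\leq16a^2,\qquad\gamma_{\mathcal U}(f(g))\leq4a\sqrt r.$$

Define $h$ and $p_2$ in the same way from $B$ and $\mathcal V$. Let $\bar f$ and $\bar h$ be the averages of $f$ and $h$ over their internal randomness.

*Cancellation.* For $l=1,\dots,2m$, set

$$\varphi_l=\frac{(2l-1)\pi}{2m},\qquad\rho_l=\frac{\sin\varphi_l}2,\qquad w_l=\frac{(-1)^{l+1}}{2m\sin^2(\varphi_l/2)}.$$

M. Riesz's interpolation formula [28, Chapter X] states that $\sum_l|w_l|=2m$, and that $\sum_lw_lP(\varphi_l)=2P'(0)$ for trigonometric polynomials $P$ of degree at most $m$. Hence $\lambda_j=\sum_lw_l\rho_l^j$ equals $1$ for $j=1$ and $0$ for all other $j\leq m$. For $j>m$ we have $|\lambda_j|\leq m2^{-m}$.

Let $W=\sum_lw_lf(g_l)h(g_l')^\top$, where $g_l$ and $g_l'$ are standard Gaussian vectors with correlation $\rho_l$, and all internal randomness is independent. The cost of this decomposition has mean at most $32mab$ and never exceeds $32mrab$.

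Let $P_j$ be the orthogonal projection onto Hermite polynomials of degree $j$. Then

$$\mathbb EW=\sum_j\lambda_j\,\mathbb E\big[\bar f\,(P_j\bar h)^\top\big],\qquad\mathbb E\big[\bar f\,(P_1\bar h)^\top\big]=p_1p_2X.$$

Thus $\mathbb EW-X=\mathbb E[\bar f\,(T\bar h)^\top]$, where $T=\sum_j\lambda_jP_j-(p_1p_2)^{-1}P_1$ has norm at most $m2^{-m}$ on scalar $L_2$. Moreover,

$$\widetilde\Theta\big(\mathbb E[\bar f\,(T\bar h)^\top]\big)\leq\|T\|\,\big(\mathbb E\gamma_{\mathcal U}(\bar f)^2\big)^{1/2}\big(\mathbb E\gamma_{\mathcal V}(\bar h)^2\big)^{1/2}\leq16m2^{-m}ab.$$

For simple functions, the first inequality is the definition of $\widetilde\Theta$, with $S$ the matrix of $T/\|T\|$ between normalized indicator functions. The general case follows by density.

*Averaging.* Let $D$ be the average of $N\geq4^{m+1}ndr^2/\beta$ independent copies of $W$. By John's theorem, $\widetilde\Theta$ is within a factor $\sqrt{nd}$ of a Euclidean norm, so

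$$\mathbb E\,\widetilde\Theta(D-\mathbb EW)^2\leq nd\,(32mrab)^2/N.$$

By Chebyshev's inequality, except with probability $\beta/2$, we have $\widetilde\Theta(D-\mathbb EW)\leq32m2^{-m}ab$ and the cost of $D$ is at most $64mab$. Since $ab\leq2\Gamma(X)$, the lemma follows. ∎

**Proposition 3.** *Let $K=c(\mathcal U)c(\mathcal V)$. There is a randomized algorithm, polynomial in $n$, $d$ and $\log R$, that with probability at least $0.9$ outputs an exact decomposition of $X$ of cost at most*

$$C\log(2K)\,\Gamma(X)\leq CK\log(2K)\,\Theta(X),$$

*where $C$ is a universal constant.*

**Proof.** Let $m$ be the least positive integer with $96m2^{-m}K\leq1/2$, so that $m=O(\log2K)$. Starting from $X_0=X$, apply Lemma 4 to $X_s$ and set $X_{s+1}=X_s-D_s$, stopping if this is zero. Use $s_0=\lceil4\log_2R\rceil+1$ rounds, with $\beta=1/(10s_0)$.

By Lemma 1(b), $\Gamma(X_{s+1})\leq K\widetilde\Theta(X_{s+1})\leq\Gamma(X_s)/2$. The matrices $D_s$ therefore cost at most $256m\Gamma(X)$ in total. The singular value decomposition of the last residual costs at most $R^2\|X_{s_0}\|_*\leq R^4\Gamma(X_{s_0})\leq\Gamma(X)$.

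Since $K\leq\sqrt{nd}$, the running time is polynomial. If $K$ is unknown, try all powers of two up to $2\sqrt{nd}$ and keep the cheapest decomposition. ∎

## 5 Lower bounds with oracles

### 5.1 Hidden atoms

We add to a known body some atoms that queries cannot detect. Hiding a random direction is classical [7, 10]. Here we must hide a whole tight frame while controlling the cotype constant.

Let $\mathcal U_0$ be a body, and let $A$ have $k$ columns with $\Omega_{\mathcal U_0}(A)\leq1$. Let $N>k$ be a power of two and $m=\lfloor(N-1)/k\rfloor$, so that $N\leq2mk$. The known body is

$$\mathcal U_1=\Big\{(u_0,\dots,u_{m-1})\ :\ \sum_j\gamma_{\mathcal U_0}(u_j)^2\leq1\Big\}.$$

Both $\Lambda_{\mathcal U_1}^2$ and $\Omega_{\mathcal U_1}^2$ are sums over the $m$ blocks, and $c(\mathcal U_1)=c(\mathcal U_0)$.

Let $\zeta$ generate the multiplicative group of the field $\mathbb F_N$, and let $\chi:\mathbb F_N\to\{\pm1\}$ be a non-trivial additive character. Draw independent uniform signs $\sigma_{jl}$, for $0\leq j<m$ and $0\leq l<k$. For $i\in\mathbb F_N$, define $s_{ij}\in\{\pm1\}^k$ by

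$$s_{ij}(l)=\sigma_{jl}\,\chi(i\zeta^{jk+l}).$$

Each $s_i=(s_{ij})_j$ is uniform on $\{\pm1\}^{mk}$, and $\frac1N\sum_is_is_i^\top=I$ by orthogonality of characters. For $t\geq1$, set

$$z_i=\frac t{\sqrt m}(As_{ij})_j,\qquad\mathcal U={\rm hull}\big(\mathcal U_1\cup\{\pm z_i:i\in\mathbb F_N\}\big).$$

**Lemma 5.**

*(a) For every fixed $y$, we have $\gamma_{\mathcal U}^\circ(y)=\gamma_{\mathcal U_1}^\circ(y)$ except with probability $2Ne^{-m/(2t^2)}$.*

*(b) For every choice of signs, $c(\mathcal U)\leq c(\mathcal U_0)+k^{3/2}+2t$.*

**Proof.** (a) By Lemma 1(a), $\|A^\top y_j\|_2\leq\gamma_{\mathcal U_0}^\circ(y_j)$. Hence $z_i^\top y$ is a weighted sum of independent signs, with variance at most $t^2\gamma_{\mathcal U_1}^\circ(y)^2/m$. Apply Hoeffding's inequality and a union bound.

(b) Let $Y$ have columns $y_e$. For each $e$, choose $i(e)$ such that $\gamma^\circ_{\mathcal U}(y_e)\leq\gamma^\circ_{\mathcal U_1}(y_e)+|z_{i(e)}^\top y_e|$. Then

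$$\Big(\sum_e\gamma^\circ_{\mathcal U}(y_e)^2\Big)^{1/2}\leq c(\mathcal U_0)\Lambda_{\mathcal U}(Y)+\langle W,Y\rangle,$$

where $W$ has columns $\alpha_ez_{i(e)}$ for some unit vector $\alpha$. It suffices to prove $\Omega_{\mathcal U}(W)\leq k^{3/2}+2t$. Since only $WW^\top$ matters, we may assume that $W$ has columns $\sqrt{w_i}\,z_i$, $i\in\mathbb F_N$, for a probability vector $w$.

At most $k^3$ indices have $w_i>k^{-3}$. As $z_i\in\mathcal U$, their columns contribute at most the sum of the corresponding $\sqrt{w_i}$, which is at most $k^{3/2}$. We remove them, and assume from now on that $\sum_iw_i\leq1$ and $\max_iw_i\leq k^{-3}$.

Let $\Sigma_j=\sum_iw_is_{ij}s_{ij}^\top$. Its diagonal entries are at most one. Its entry $(l,l')$ is $\pm\hat w(\zeta^{jk}(\zeta^l+\zeta^{l'}))$, where $\hat w(x)=\sum_iw_i\chi(ix)$. For fixed $l\neq l'$, these arguments are distinct as $j$ varies.

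By Parseval's identity, the squares of all off-diagonal entries of all $\Sigma_j$ sum to at most $k^2N\sum_iw_i^2\leq N/k\leq2m$. Thus $\frac1m\sum_j\|\Sigma_j\|_{\rm op}\leq1+\sqrt2$. Lemma 1(a), applied in each block, gives

$$\Omega_{\mathcal U}(W)^2\leq\Omega_{\mathcal U_1}(W)^2\leq\frac{t^2}m\sum_j\|\Sigma_j\|_{\rm op}\leq4t^2.\qquad∎$$

### 5.2 Optimality of the two ratios

The logarithm comes from the following body, built in Appendix A from Bourgain's example [8].

**Lemma 6.** *For every integer $L\geq1$, there are mutually polar bodies $\mathcal U_0,\mathcal V_0$ and matrices $A,B$ with $k=L^2$ columns such that*

$$c(\mathcal U_0),\,c(\mathcal V_0)\leq e^{2L},\qquad\Omega_{\mathcal U_0}(A),\,\Omega_{\mathcal V_0}(B)\leq1,\qquad\langle A,B\rangle\geq L/3.$$

**Proposition 4.** *Consider randomized algorithms that make $e^{o(n)}$ queries when $n=d$ and $R$ is fixed.*

*(a) For every $t>1$, none has a ratio less than $t$ on all instances with $c(\mathcal U)\leq t$ and $\mathcal V$ Euclidean.*

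*(b) There is a universal $c_0>0$ such that, for every large enough $K$, none has ratio $c_0K\log K$ on all instances with $c(\mathcal U)c(\mathcal V)\leq K$.*

**Proof.** Let $\mathcal V_0$ be the polar of $\mathcal U_0$. Apply the construction to $(\mathcal U_0,A,t)$ and to $(\mathcal V_0,B,t')$, with the same signs. Call the second family of atoms $z_i'$, and let $X=I_m\otimes AB^\top$.

The bodies $\mathcal U_1$ and $\mathcal V_1$ are mutually polar, so for them $\Theta(X)\geq\operatorname{tr}X=m\langle A,B\rangle$. On the other hand,

$$X=\frac m{tt'N}\sum_iz_iz_i'^\top,$$

so $\Theta(X)\leq m/(tt')$ for $(\mathcal U,\mathcal V)$. The two values differ by a factor at least $tt'\langle A,B\rangle$.

Fix oracles for $(\mathcal U_1,\mathcal V_1)$, and let the oracles for $(\mathcal U,\mathcal V)$ return the same answer whenever it is correct. A non-zero query to $\mathcal U_1$ and its answer form a pair $(x,y)$ with $x^\top y=\gamma_{\mathcal U_1}(x)\gamma^\circ_{\mathcal U_1}(y)>0$. If $\gamma^\circ_{\mathcal U}(y)=\gamma^\circ_{\mathcal U_1}(y)$, then also $\gamma_{\mathcal U}(x)=\gamma_{\mathcal U_1}(x)$, and the answer is correct for $\mathcal U$.

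The run on $(\mathcal U_1,\mathcal V_1)$ is independent of the signs. By Lemma 5(a), the two runs with the same coins coincide with probability tending to one as $N\to\infty$. Here $R$ stays bounded and $n$ is proportional to $m$. If each run succeeded with probability $2/3$, some output would be valid for both instances. The ratio is therefore at least $tt'\langle A,B\rangle$.

For (a), take $\mathcal U_0=\mathcal V_0=[-1,1]$, $A=B=1$ and $t'=1$. Then $\mathcal V$ is the Euclidean ball and $\mathcal V\subset\mathcal U\subset t\mathcal V$.

For (b), take $t=t'=\sqrt K/4$ and use Lemma 6 with $L=\lfloor\frac12\log t\rfloor$. Then $k^{3/2}=L^3\leq e^{2L}\leq t$, so both cotype constants are at most $4t$ by Lemma 5(b). The ratio is at least $KL/48$. ∎

### 5.3 Polars and convex relaxations

The first assertion below is the known obstruction for the polar [7, 10]. We include its proof for comparison with Proposition 2.

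**Proposition 5.** *Consider instances with $n=d$, $\mathcal V$ Euclidean and $c(\mathcal U)\leq\sqrt2$. An algorithm that estimates $\Theta^\circ$ with $Q$ queries has ratio at least $\sqrt{n/(2\log8Q)}$.*

*Suppose that each such $\mathcal U$ is assigned a norm $\Theta'$ with $\Theta'\leq\Theta\leq\kappa\Theta'$. If $\Theta'$ can be evaluated with a number of queries polynomial in $n$, $\log R$ and the number of bits of precision, then $\kappa$ is at least of order $\sqrt{n/\log n}$.*

**Proof.** Let $t=\sqrt{n/(2\log8Q)}$, which we may assume exceeds one. Let $z$ be uniform on $\{\pm t/\sqrt n\}^n$ and $\mathcal U={\rm hull}(\mathcal V\cup\{\pm z\})$. Its dual norm $\max\{\|y\|_2,|z^\top y|\}$ is within $\sqrt2$ of a Euclidean norm, so $c(\mathcal U)\leq\sqrt2$.

As above, the runs on $\mathcal U$ and on the Euclidean ball differ with probability at most $2Qe^{-n/(2t^2)}=1/4$. The values of $\Theta^\circ(I)$ are $t$ and $1$, which proves the first assertion. For the second, the ellipsoid method [17] evaluates the polar of $\Theta'$ within a factor two using polynomially many queries. This estimates $\Theta^\circ$ with ratio $2\kappa$. ∎

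On the same class, Proposition 2 has ratio $\sqrt2(1+\varepsilon)$. Thus no tractable convex relaxation can replace $\Gamma$.

## 6 Lower bounds for explicit sets

We now fix the structure in advance, so that the input is only a rational matrix.

**Proposition 6.** *Assume $\mathrm{NP}\not\subset\mathrm{BPP}$. Fix a body $\mathcal B$ and $p\in(2,\infty]$, with conjugate exponent $q$. No randomized polynomial-time algorithm estimates $\Theta$ with a constant ratio less than*

*(a) $c_q(\mathcal B)$, for $\mathcal U=\mathcal B_p^N$ and $\mathcal V$ Euclidean;*

*(b) $\sqrt{\pi/2}$, for $\mathcal U=\{0,1\}^n$ and $\mathcal V$ Euclidean;*

*(c) $c_q(\mathcal B)c_{q'}(\mathcal B')$, for $\mathcal U=\mathcal B_p^N$ and a second fixed block structure $\mathcal V=(\mathcal B')_{p'}^{N'}$.*

By (3) and Proposition 2, (a) and (b) are tight. For example, the threshold for the $\ell_p$-ball is $(\mathbb E|g|^q)^{-1/q}$.

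Hardness proofs for the polar [6, 11, 19] map a formula to a matrix $Y$ that correlates with some atom when the formula is satisfiable. We need instead an explicit matrix $X$ that is *an average of such atoms*, and we must compute it without knowing any of them. A zero-knowledge simulator does this. Related ideas were used for the chromatic number by Feige and Kilian [14], and for quantum marginals at inverse-polynomial accuracy by Broadbent and Grilo [12].

### 6.1 Subspaces with computable moments

We view $a\in\mathbb R^{sD}$ as $s$ blocks $a_v\in\mathbb R^D$. It is a *labeling* if every block is a canonical basis vector. A subspace $\mathcal H$ is *$\tau$-spread* if every $a\in\mathcal H$ with $\|a\|_2^2\leq s$ has at most $\tau s$ blocks with $\|a_v\|_\infty\geq\tau$. This property becomes stronger as $\tau$ decreases. The next lemma is proved in Appendix B.

**Lemma 7.** *For every $\tau\in(0,1)$, there are an integer $D$ and a randomized polynomial-time algorithm that maps a Boolean formula to an integer $s$, a rational subspace $\mathcal H\subset\mathbb R^{sD}$ and a rational matrix $\widehat M$, with the following properties.*

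*(a) If the formula is unsatisfiable, $\mathcal H$ is $\tau$-spread.*

*(b) If it is satisfiable, there is a distribution over labelings $a\in\mathcal H$ such that $\|\widehat M-\mathbb E\,aa^\top\|_1\leq\tau$ with probability at least $0.99$.*

### 6.2 Encoding labelings as atoms

We extend the central-limit gadget of [11, 19] to an arbitrary body, using a nearly extremal family in (2).

**Lemma 8.** *For every $0<\kappa<c_q(\mathcal B)$ there is $\tau>0$ such that the following holds for each fixed $D$. In time polynomial in $s$, one can compute an integer $N$ and a rational matrix $J$ with $sD$ columns. With $\mathcal U=\mathcal B_p^N$ and $\sigma=N^{1/p}$, there is a matrix $W$ such that:*

*(i) $\gamma_{\mathcal U}(Ja)\leq\sigma$ if $a$ is a labeling or a canonical basis vector;*

*(ii) $W^\top J=I$;*

*(iii) $\gamma^\circ_{\mathcal U}(Wa)\leq\sqrt s\,\|a\|_2/(\kappa\sigma)$ for every $a$ in a $\tau$-spread subspace.*

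**Proof.** Fix $\kappa'\in(\kappa,c_q(\mathcal B))$. Choose non-zero vectors $y_i$ with $\sum_i\gamma^\circ_{\mathcal B}(y_i)^2=1$ and $\mathbb E\gamma^\circ_{\mathcal B}(Yg)^q<\kappa'^{-q}$. Let $\xi$ take the values $\pm y_i/\gamma^\circ_{\mathcal B}(y_i)$, each with probability $\gamma^\circ_{\mathcal B}(y_i)^2/2$. Its covariance is $YY^\top$.

After a small change of the probabilities, $\xi$ is uniform on a finite symmetric list $\Xi$, and the centered Gaussian vector $G$ with the same covariance satisfies

$$\mathbb E\gamma^\circ_{\mathcal B}(G)^q<\mu<\kappa'^{-q}$$

for some $\mu$. Since $\gamma^\circ_{\mathcal B}(\xi)=1$, there is an odd map $\xi\mapsto\xi^*$ into the rational points of $\mathcal B$ with $\lambda=\mathbb E\,\xi^\top\xi^*\geq\kappa/\kappa'$.

Index $N=s|\Xi|^D$ blocks by pairs $(v,\omega)$ with $\omega\in\Xi^D$, and define

$$(Ja)_{v,\omega}=\sum_{i=1}^Da_v(i)\,\omega_i^*,\qquad(Wa)_{v,\omega}=\frac s{\lambda N}\sum_{i=1}^Da_v(i)\,\omega_i.$$

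In (i), every block of $Ja$ lies in $\mathcal B$. Property (ii) holds because the coordinates of a uniform $\omega$ are independent and centered.

For (iii), normalize $\|a\|_2^2=s$, and let $\phi(x)=\mathbb E\gamma^\circ_{\mathcal B}(\sum_ix_i\omega_i)^q$. Then

$$\gamma^\circ_{\mathcal U}(Wa)=\frac s{\lambda\sigma}\Big(\frac1s\sum_v\phi(a_v)\Big)^{1/q}.$$

A second-moment bound gives $\phi(x)\leq C_1\|x\|_2^q$, with $C_1$ independent of $D$. Moreover, there is $\tau_0>0$, independent of $D$, such that $\phi(x)\leq\mu\|x\|_2^q$ whenever $\|x\|_\infty\leq\tau_0\|x\|_2$. Indeed, along any sequence of unit vectors with $\|x\|_\infty\to0$, the sum $\sum_ix_i\omega_i$ converges in law to $G$ by Lindeberg's theorem. The $q$-th moments converge because $q<2$ and the second moments are bounded.

Split the blocks into three groups. The first has $\|a_v\|_\infty\leq\tau_0\|a_v\|_2$. The second consists of the other blocks with $\|a_v\|_\infty<\tau$, which satisfy $\|a_v\|_2\leq\tau/\tau_0$. The third has at most $\tau s$ blocks. Hölder's inequality on the first and third groups gives

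$$\frac1s\sum_v\phi(a_v)\leq\mu+C_1(\tau/\tau_0)^q+C_1\tau^{1-q/2}.$$

This is at most $\kappa'^{-q}$ for small $\tau$, and (iii) follows from $\lambda\kappa'\geq\kappa$. ∎

Properties (i)–(iii) hold in two more cases.

- For the Euclidean ball, take $J=W=I$, $\sigma=\sqrt s$ and $\kappa=1$.
- For the hull of $\pm\{0,1\}^N$ and $\kappa<\sqrt{\pi/2}$, take the matrices for $\mathcal B=[-1,1]$ and $p=\infty$, with $\sigma=2$. Here $\gamma_{\mathcal U}\leq2\|\cdot\|_\infty$, and $\gamma^\circ_{\mathcal U}(Wa)=\frac12\|Wa\|_1$ because the entries of $Wa$ sum to zero.

### 6.3 Approximation thresholds

**Proof of Proposition 6.** Suppose that an algorithm has a ratio $\kappa$ below the stated bound. By taking medians, we may assume it succeeds with probability $0.99$.

Choose encodings $(J_1,W_1,\sigma_1,\kappa_1)$ for $\mathcal U$ and $(J_2,W_2,\sigma_2,\kappa_2)$ for $\mathcal V$, with $\kappa_1\kappa_2>\kappa$. Take $\tau$ small enough for both, and such that $\kappa(1+\tau)<\kappa_1\kappa_2(1-\tau)$.

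Given a formula, run Lemma 7 and compute the orthogonal projection $\Pi$ onto $\mathcal H$. If $\operatorname{tr}\Pi\widehat M<(1-\tau)s$, declare the formula unsatisfiable. Otherwise, estimate $\Theta(X)$ for

$$X=J_1\widehat MJ_2^\top.$$

Suppose the formula is satisfiable and the event of Lemma 7(b) holds. With $M=\mathbb E\,aa^\top$, we have $\operatorname{tr}\Pi M=s$. The entries of $\Pi$ lie in $[-1,1]$, so the trace test is passed. Since $J_1MJ_2^\top=\mathbb E\,(J_1a)(J_2a)^\top$, property (i) gives

$$\Theta(X)\leq\sigma_1\sigma_2\big(1+\|\widehat M-M\|_1\big)\leq(1+\tau)\sigma_1\sigma_2.$$

Suppose the formula is unsatisfiable and the test is passed. Let $Y=W_1\Pi W_2^\top$. By (iii), $\|\Pi W_1^\top u\|_2\leq\sqrt s/(\kappa_1\sigma_1)$ for all $u\in\mathcal U$, and similarly for $\mathcal V$. Hence $\Theta^\circ(Y)\leq s/(\kappa_1\kappa_2\sigma_1\sigma_2)$. By (ii), $\langle X,Y\rangle=\operatorname{tr}\Pi\widehat M\geq(1-\tau)s$. Therefore

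$$\Theta(X)\geq(1-\tau)\kappa_1\kappa_2\,\sigma_1\sigma_2.$$

An estimate with ratio $\kappa$ separates the two cases, so satisfiability is in BPP. ∎

Call a class $\mathcal F$ of bodies *tractable* if its members have finite descriptions from which $R$ and the answers to queries can be computed, to any precision, in polynomial time. Call it *closed under powers* if, for each fixed $\mathcal B\in\mathcal F$, the power $\mathcal B_\infty^N$ is in $\mathcal F$ and its description can be computed in time polynomial in $N$.

**Proposition 7.** *Assume $\mathrm{NP}\not\subset\mathrm{BPP}$, and let $\mathcal F$ be tractable and closed under powers. For $\mathcal U\in\mathcal F$ and $\mathcal V$ Euclidean, the infimum of the constant ratios achievable in randomized polynomial time is*

$$\sup_{\mathcal U\in\mathcal F}c(\mathcal U).$$

*In particular, a constant ratio is achievable if and only if this supremum is finite.*

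**Proof.** Proposition 2 gives the upper bound. For each $\mathcal B\in\mathcal F$, Proposition 6(a) with $p=\infty$ excludes all ratios below $c_1(\mathcal B)$, and $c_1(\mathcal B)\geq c(\mathcal B)$. ∎

Now let $\mathcal U$ and $\mathcal V$ range over two such classes, and let $K$ be the product of their suprema. The threshold for estimating $\Theta$ then lies between $K$ and $O(K\log2K)$. The lower bound is Proposition 6(c). For the upper bound it suffices to estimate $\Gamma$, by Proposition 3.

## 7 Conclusion

We have shown that Gaussian cotype determines the approximability of structured matrix factorization, both with oracles and for explicit classes closed under powers. The optimal ratios are reached by a non-convex method with a global guarantee, which needs neither a semidefinite description nor access to the polar.

These thresholds concern classes of bodies, and a particular family may be easier. For example, $\ell_1$-balls have unbounded $c$, yet $\Theta$ has a closed form for them. Our algorithms also do not cover the case where neither set is symmetric, which includes non-negative factorization.

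For two explicit non-Euclidean bodies the exact threshold remains open. Grothendieck's constant is the natural candidate for two cubes. Finally, our running times are polynomial but large, and it would be useful to know whether first-order versions of the algorithm work well in practice.

## Appendix A. A body with a large Gaussian projection

We prove Lemma 6. The product below is Bourgain's [8] (see also [20]). We combine it with a weighted Euclidean norm, which makes his random sparsification unnecessary here.

Let $k=L^2$. On real functions $u(x)=\sum_Su_S\prod_{j\in S}x_j$ over $\{\pm1\}^k$, define

$$\|u\|_H^2=\sum_S\binom k{|S|}u_S^2,\qquad\gamma_{\mathcal U_0}(u)=\max\Big\{\max_x|u(x)|,\ e^{-L}\|u\|_H\Big\}.$$

By Cauchy–Schwarz, $\max_x|u(x)|\leq\sqrt{k+1}\,\|u\|_H\leq e^L\|u\|_H$. Thus $\mathcal U_0$ and its polar $\mathcal V_0$ are within $e^{2L}$ of ellipsoids, which gives the cotype bounds.

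For $g\in\mathbb R^k$, let $f(g)$ be the function

$$x\mapsto\operatorname{Im}\prod_{j=1}^k\Big(1+\frac{\sqrt{-1}}L\operatorname{sign}(g_j)\,x_j\Big).$$

Its absolute value is at most $(1+1/k)^{k/2}\leq\sqrt e$, and

$$\|f(g)\|_H^2\leq\sum_j\binom kj^2L^{-2j}\leq\sum_j\Big(\frac{L^j}{j!}\Big)^2\leq e^{2L}.$$

So $\gamma_{\mathcal U_0}(f(g))\leq\sqrt e$. Let $A=e^{-1/2}\,\mathbb Ef(g)g^\top$. For every $Z$,

$$\langle A,Z\rangle=e^{-1/2}\,\mathbb Ef(g)^\top Zg\leq\Lambda_{\mathcal U_0}(Z),$$

so $\Omega_{\mathcal U_0}(A)\leq1$.

The vector $Ag$ is the function $x\mapsto\sqrt{2/(\pi e)}\,L^{-1}\sum_jg_jx_j$. Therefore

$$\Lambda_{\mathcal V_0}(A)\geq\mathbb E\gamma_{\mathcal U_0}(Ag)\geq\sqrt{\frac2{\pi e}}\,\frac{\mathbb E\|g\|_1}L=\frac{2L}{\pi\sqrt e}\geq\frac L3.$$

By duality, there is $B$ with $\Omega_{\mathcal V_0}(B)=1$ and $\langle A,B\rangle=\Lambda_{\mathcal V_0}(A)$. ∎

## Appendix B. Spread subspaces from zero-knowledge proofs

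We prove Lemma 7. The game is a version of Khot's smooth label cover [21], and the subspace and its decoding follow [11, 19]. We give the construction in full because each label must depend on a bounded number of proof bits. We use two published results.

**Zero-knowledge PCP theorem** (Gur, O'Connor and Spooner [18, Theorem 2], with query bound equal to the input length). There is a constant $\nu$ such that a formula can be mapped in polynomial time to a list of tests, each reading $\nu$ distinct positions of a binary string, with the following properties.

- If the formula is unsatisfiable, every string fails at least half of the tests.
- If it is satisfiable, there is a random string $\pi$ that always passes all tests. Given only the formula and a set of positions no larger than the formula's length, a randomized polynomial-time simulator samples the restriction of $\pi$ to these positions.

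**Parallel repetition** (Raz [26]). If a two-player one-round game has value at most $1-\varepsilon$, its $\ell$-fold repetition has value at most $\lambda^\ell$. Here $\lambda<1$ depends only on $\varepsilon$ and the sizes of the answer sets.

**The game.** In the basic game, the first player receives a uniformly random test, and the second a uniformly random position of that test. They answer with $\nu$ bits and one bit respectively. They win if the first answer passes the test and agrees with the second. For an unsatisfiable formula, the value is at most $1-1/(2\nu)$. Choose $\ell$ such that the $\ell$-fold repetition then has value at most $\tau^4/144$.

Set $\theta=\tau2^{-\nu\ell}/4$, and choose an integer $T\geq\ell$ with

$$\Big(\frac3{\tau\theta^2}\Big)^2\frac\ell T\leq\frac\tau3.$$

In the smooth game, the first question $v$ is a sequence of $T$ independent uniform tests. The second question $w$ is obtained by choosing $\ell$ of the $T$ coordinates uniformly, and replacing each chosen test by a uniform position of that test.

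A label of $v$ gives $\nu$ bits for each of its tests, so there are $D=2^{\nu T}$ labels. Let $P_{vw}$ map a label to its restriction to $w$. The players win if the first answer passes all $T$ tests and its image under $P_{vw}$ is the second answer.

Conditioned on the chosen coordinates and on the other tests, a win implies a win in the $\ell$-fold repetition. So the value is again at most $\tau^4/144$ for an unsatisfiable formula.

We use two properties of $P_{vw}$. Each fiber has at most $2^{\nu\ell}$ labels. For fixed $v$, two distinct labels have the same image with probability at most $\ell/T$, since any coordinate where they differ must have been chosen.

**The subspace.** Let $s$ be the number of questions $v$. Let $\mathcal H$ consist of the vectors $a$ that vanish on labels failing a test, and for which there exist vectors $\bar a_w$ with

$$\bar a_w(j)=\sum_{i\,:\,P_{vw}(i)=j}a_v(i)$$

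for all possible pairs $(v,w)$ and all $j$. This is a rational linear system of polynomial size.

**Satisfiable formulas.** Label each $v$ by the bits that its tests read in $\pi$. This defines a random labeling $a\in\mathcal H$. Each entry of $\mathbb E\,aa^\top$ is the probability of an event involving at most $2\nu T$ bits of $\pi$. We may pad the formula so that its length exceeds this constant.

By Hoeffding's inequality, polynomially many runs of the simulator estimate all entries within $\tau/(sD)^2$, with probability at least $0.99$. This defines $\widehat M$ and proves (b). The same procedure, with a time limit, is run on every formula.

**Unsatisfiable formulas.** Let $a\in\mathcal H$ with $\|a\|_2^2\leq s$. Call a label $i$ of $v$ *heavy* if $|a_v(i)|\geq\theta$. Call $(v,w)$ *clean* if $\|a_v\|_2^2\leq3/\tau$ and $P_{vw}$ is injective on heavy labels.

By Markov's inequality, the first condition fails with probability at most $\tau/3$. When it holds, there are at most $3/(\tau\theta^2)$ heavy labels. By the choice of $T$, a random pair is therefore clean with probability at least $1-2\tau/3$.

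For a clean pair, each fiber contains at most one heavy label, and its other labels contribute at most $\tau/4$ in absolute value. Let $\mathcal L_w=\{j:|\bar a_w(j)|\geq\tau/2\}$. Each of its elements is the image of a label with $|a_v(i)|\geq\tau/4$, so $|\mathcal L_w|\leq48/\tau^3$. If moreover $\|a_v\|_\infty\geq\tau$, a label maximizing $|a_v(i)|$ passes all tests and is mapped into $\mathcal L_w$.

Let the first player answer with a maximizing label, and the second with a uniform element of $\mathcal L_w$ (arbitrarily if it is empty). They win with probability at least

$$\frac{\tau^3}{48}\Big(\mathbb P_v\big(\|a_v\|_\infty\geq\tau\big)-\frac{2\tau}3\Big).$$

This is at most $\tau^4/144$, so $\mathbb P_v(\|a_v\|_\infty\geq\tau)\leq\tau$, which proves (a). ∎
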